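# Where Linear Time Ends: Two Dimension Thresholds for Gaussian Process Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured kernel interpolation (SKI) makes products with a Gaussian process (GP) kernel matrix cheap, but the guarantee of Moreno et al. (2025), linear time at fixed error, stops at dimension three. We ask in which dimensions inference itself takes time $n^{1+o(1)}$, for arbitrary inputs and inverse polynomial error and noise. We find two thresholds. For RBF, Matérn and rational quadratic kernels, the posterior mean and posterior samples take almost linear time whenever $d=o(\log n)$. The log-likelihood and all posterior variances do so whenever $d=o(\log n/\log\log n)$. Both results are unconditional, and both are matched by reductions. Extending the first to $d=c\log n$, for any $c>0$, would count orthogonal vectors in almost linear time. Extending the second to $d=O(\log n/\log\log n)$ for the RBF kernel would detect triangles, and directed cycles of every fixed length, in almost linear time.

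## 1 Introduction

Gaussian processes are a standard model for regression with uncertainty. Using one requires a linear solve with an $n\times n$ kernel matrix, its log-determinant, and a quadratic form for each test point. Dense linear algebra does this in cubic time.

SKI (Wilson and Nickisch, 2015) approximates the kernel matrix using sparse interpolation weights on a grid of inducing points. Moreno, Xiao and Mei (2025) showed that order $n^{d/3}$ inducing points control its spectral error, which gives a change of regime at $d=3$. That analysis concerns one interpolation scheme, and the cost it counts is that of one matrix-vector product. Where does linear time really end, when any algorithm is allowed and the whole computation is counted? Is the answer the same for every GP quantity?

| Quantity | Time per point | Almost linear for | Matching reduction |
|---|---|---|---|
| Posterior mean | $(2+\Lambda/d)^{O(d)}$ | $d=o(\log n)$ | Orthogonal vectors |
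| Posterior sample, stochastic score | $(2+\Lambda/d)^{O(d)}$ | $d=o(\log n)$ | None claimed |
| Log-likelihood | $(d+\Lambda)^{O(d)}$ | $d=o(\log n/\log\log n)$ | Cycle detection (RBF) |
| All posterior variances | $(d+\Lambda)^{O(d)}$ | $d=o(\log n/\log\log n)$ | Cycle detection (RBF) |

*Table 1. Results for RBF, Matérn and rational quadratic kernels on arbitrary points. The parameter $\Lambda$ is logarithmic in the sample size, noise level and accuracy.*

We make three contributions.

1. We give a deterministic solver that takes almost linear time in every dimension $d=o(\log n)$. It assumes nothing about the distribution, separation or diameter of the inputs.
2. We locate the threshold for the likelihood and the variances at order $\log n/\log\log n$. The lower bound embeds an arbitrary graph in an RBF matrix of condition number $1+o(1)$.
3. We give a reduction matching the solver's range for every nonconstant Gaussian scale mixture.

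The second result explains the design of the first. An accurate triangular factorization reveals the determinant, so it should not be computable in almost linear time past the smaller threshold. We instead approximate the *inverse* only within a factor $e^{O(d)}$, using sparse weights as in SKI, and then iterate.

Section 2 reviews earlier work and Section 3 gives background. Section 4 bounds the matrices we need and constructs the solver. Section 5 treats estimation and inference, and Section 6 discusses limitations.

## 2 Related Work

Three groups of papers are relevant: fast kernel algorithms, lower bounds, and sources of our techniques.

In the first group, Burt et al. (2019) bound the number of inducing points for variational GPs under assumptions on the input distribution. The fast Gauss transform (Greengard and Strain, 1991; see Alman et al., 2020) computes products with overhead $(\log n)^{O(d)}$. Polynomial expansions give fast products in larger dimensions when the diameter is restricted (Aggarwal and Alman, 2022). Products alone do not give a fast solver, since the condition number can be polynomial in $n$. Hierarchical solvers (Ambikasaran et al., 2016) rely on off-diagonal blocks having low rank. Angleitner et al. (2021) prove compressibility of the inverse for fundamental solutions of differential operators. The closest rigorous algorithm is that of Schäfer, Sullivan and Owhadi (2021). It factors Green's matrices of elliptic operators, on homogeneously spread points in fixed dimension, in time $O(n\log^2n\log^{2d}(n/\epsilon))$. We know of no earlier almost linear solver for all $d=o(\log n)$.

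In the second group, Backurs et al. (2017) prove conditional hardness of kernel ridge regression at superpolynomial accuracy. Alman et al. (2020) and Alman and Guan (2024) recover counts of distances from kernel sums. Our reduction for the mean combines their idea with integer packing in the style of Williams (2018) and Chen (2020). Musco et al. (2018) reduce triangle detection to log-determinants of general matrices. Our task is to realize such a reduction with an RBF matrix in sublogarithmic dimension.

In the third group, we use lattice rules (Korobov, 1959), process convolutions (Higdon, 2002), and the conjugation method of Combes and Thomas (1973). Tapering both a covariance and an inverse appears in Kaufman et al. (2008), and multiresolution tapering in Katzfuss and Gong (2020). Each level of our preconditioner is a weighted additive Schwarz step. We sample by Matheron's rule (Wilson et al., 2020), and our stochastic score is in the spirit of Stein et al. (2013).

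## 3 Gaussian Processes, Scale Mixtures and Almost Linear Time

### 3.1 Gaussian Processes

There are at most $n$ training and test points in $\mathbb R^d$, with repetitions allowed. The training set is $X$, a star marks test points, and the responses satisfy $|y_i|\le1$. Write $K$ for the training Gram matrix and $A=K+\sigma^2I$. The quantities of interest are
$$\mathcal L=-\tfrac12y^\top A^{-1}y-\tfrac12\log\det(2\pi A),$$
$$\mu=K_{*X}A^{-1}y,\qquad \Sigma=K_{**}+\sigma^2I-K_{*X}A^{-1}K_{X*}.$$
The posterior variances are the diagonal entries of $\Sigma$. We write $M_S$ for a principal submatrix, $M[v]=v^\top Mv$, $\circ$ for the entrywise product, and $\preceq$ for the semidefinite order.

### 3.2 Gaussian Scale Mixtures

Our algorithms take kernels $f(|x-x'|^2)$ with
$$f(t)=\sum_{q=1}^Qa_qe^{-s_qt},\qquad a_q\ge0,\quad\sum_qa_q\le1,\quad s_1\ge\dots\ge s_Q>0.\tag{1}$$
We call the $s_q$ *rates*, and write $G_s$ for the Gram matrix of $e^{-s|x-x'|^2}$. The RBF kernel has $Q=1$.

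**Lemma 3.1.** A Matérn or rational quadratic kernel of unit variance and fixed shape parameter $\nu>0$ is uniformly within $\delta$ of an explicit kernel (1) with $Q=O_\nu(\log^2(2/\delta))$.

*Proof.* See Appendix A.

Such a change moves $\mathcal L,\mu,\Sigma$ by at most $\delta\,\mathrm{poly}(n,\sigma^{-2})$. Our algorithms therefore cover these kernels at every length scale.

### 3.3 Almost Linear Time

For a target error $\epsilon\in(0,1)$ and a large absolute constant $C_0$, put
$$\Lambda=\log\frac{2nQ(\sigma^2+\sigma^{-2})}{\epsilon},\qquad P=C_0(d+\Lambda),\qquad\eta=e^{-P/4},\qquad\rho=(P/d)^d.$$
Then $\rho\ge\max(P,7^d)$. Our two running times are
$$T_1=nQ^{O(1)}(2+\Lambda/d)^{O(d)},\qquad T_2=nQ^{O(1)}(d+\Lambda)^{O(d)}.$$
Equivalently, $T_1=n(Q\rho)^{O(1)}$ and $T_2=nQ^{O(1)}P^{O(d)}$. We count arithmetic operations, elementary functions, rounding and Gaussian draws. Appendix B.4 addresses finite precision.

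A quantity is *moderate* if it is at most $(\rho e^\Lambda)^{O(1)}$, with exponent independent of $C_0$. It is *negligible* if it is at most a moderate multiple of $\sqrt\eta$. We have $\rho e^\Lambda\le e^{P(1+\log C_0)/C_0}$. We can thus fix $C_0$ so that each of the finitely many negligible bounds below is smaller than the reciprocal of whichever moderate quantity we need. Examples of such reciprocals are $\epsilon$ and $\sigma^2/Q$.

**Definition 3.2.** A task takes *almost linear time* if, for each constant $a$, it takes time $n^{1+o(1)}$ when $\epsilon=n^{-a}$, $n^{-a}\le\sigma^2\le n^a$ and $Q=n^{o(1)}$.

In this regime $\Lambda=O(\log n)$. So $T_1$ is almost linear for $d=o(\log n)$, and $T_2$ is almost linear for $d=o(\log n/\log\log n)$.

Refutations of several customary hardness hypotheses, including SETH and the hyperclique hypothesis, were announced in 2026 (see Fischer, 2026; Chan et al., 2026). We therefore state our lower bounds as reductions that preserve the exponent. Reading them as impossibility results requires only superlinear hardness.

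**Assumption 3.3.** For some $C,\delta>0$, the orthogonal pairs between two sets of $n$ vectors in $\{0,1\}^{\lceil C\log n\rceil}$ cannot be counted in time $O(n^{1+\delta})$.

**Assumption 3.4.** For some $k\ge3$ and $\delta>0$, directed $k$-cycles in graphs with $m$ edges cannot be detected in time $O(m^{1+\delta})$.

These assumptions and our reductions refer to the word RAM. Both assumptions are unproved, and we know of no algorithm contradicting either. Only Corollary 5.7 uses them.

## 4 Important Quantities

### 4.1 Bounds for the Gram Matrix and Its Inverse

#### 4.1.1 Elementwise

We first construct interpolation weights. The inducing points form a union of shifted grids. This choice keeps the number of weights per point at $(P/d)^{O(d)}$.

**Lemma 4.1.** For each $s>0$ there are a lattice $\Gamma_s$ and a matrix $W_s$, with rows indexed by the data points and columns by $\Gamma_s$, such that:

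- (a) every row is a unit vector, and $W_s(x,u)=0$ unless $|x-u|\le\sqrt{P/s}$;
- (b) for $R\ge1$, a ball of radius $R\sqrt{P/s}$ contains at most $R^d\rho^{O(1)}$ lattice points, which can be listed in time $R^d\rho^{O(1)}$;
- (c) every entry of $W_sW_s^\top-G_s$ has absolute value at most $\eta$.

The nonzero entries of $W_s$ can be computed in time $n\rho^{O(1)}$.

*Proof.* See Appendix B.1.

Consequently $F=[\sqrt{a_1}W_{s_1},\dots,\sqrt{a_Q}W_{s_Q}]$ has sparse rows, and $FF^\top$ is within $n\eta$ of the joint Gram matrix in spectral norm.

The next lemma shows that the inverse decays at a rate depending only logarithmically on the noise.

**Lemma 4.2.** If all rates are at least $s$, then $|A^{-1}(x,x')|\le2\sigma^{-2}\exp(-|x-x'|\sqrt{s/P})$.

*Proof.* See Appendix B.2.

#### 4.1.2 Spectral Order

Lemma 4.2 lets us truncate the inverse at distance $P^{3/2}/\sqrt s$, which leads to the cost $T_2$. To reach $T_1$ we must localize at a distance about $d$ times smaller. The next lemma says that a Gaussian taper achieves this and loses only a factor $\kappa=2e^{3d}$. Its proof shows that slow modulation nearly preserves a regularized Gram matrix, a property that passes to the inverse.

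**Lemma 4.3.** Let $C=K'+(\sigma^2/Q)I$, where $K'$ is the Gram matrix of a kernel (1) with all rates at least $s$. Let $0<\tau\le(d/P)^2s$, and let $H$ be symmetric with entries within $Q\eta$ of those of $G_\tau$. Then
$$C\circ H\preceq\kappa C,\qquad C^{-1}\circ H\preceq\kappa C^{-1}.$$

*Proof.* See Appendix B.3.

### 4.2 Solving Systems in Almost Linear Time

The following theorem is our main algorithmic result. We add the scales of the kernel from fine to coarse, and taper the inverse after each one. Losing $\kappa$ at every scale would be fatal, because a Matérn kernel has order $\log n$ scales. The proof shows that the loss is incurred only once.

**Theorem 4.4.** For any points and any kernel (1), a deterministic algorithm computes in time $T_1$ a matrix $Z$, with $Q^2\rho^{O(1)}$ nonzero entries per row, such that
$$\frac1{2e\kappa}A^{-1}\preceq\sigma^{-2}I-ZZ^\top\preceq e^3\kappa A^{-1}.$$
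It also yields a linear map $\widehat S$, applicable to a vector in time $T_1$, for which $\|\widehat S-A^{-1}\|_2$ is negligible, and in particular at most $\epsilon$.

*Proof.* See Appendix B.4.

### 4.3 Graphs inside Gram Matrices

In dimension of order $\log m/\log\log m$ there is room to draw any graph with $m$ edges using chains of points. The RBF kernel transmits an inverse polynomial signal along these chains, while unrelated chains barely interact.

**Lemma 4.5.** Take a graph with $m$ edges and no isolated vertices, with $m$ large, and put $\ell=\log m$. In time $m^{1+o(1)}$ one can assign to its vertices disjoint point sets $X_v$ in dimension $O(\ell/\log\ell)$. There are $O(m\ell)$ points in total, each of norm $O(\ell)$, and:

- (a) every point $x$ satisfies $\sum_{x'\ne x}e^{-|x-x'|^2}\le\beta$, where $\beta=o(1)$;
- (b) sets of distinct nonadjacent vertices are at squared distance at least $\ell^{1.1}$;
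- (c) each edge $uv$ has its own *terminals* $x_{uv}\in X_u$ and $x_{vu}\in X_v$, at squared distance $O(\ell)$;
- (d) any two terminals in $X_v$ are joined by a sequence of distinct points of $X_v$, containing no other terminal, whose squared step lengths sum to $O(\ell)$.

*Proof.* See Appendix B.5.

## 5 Gaussian Process Applications

We now apply these results, first to estimation and then to inference. Throughout, $\gamma\ge1$ is a constant.

### 5.1 Kernel Hyperparameter Estimation

The log-determinant splits into one term per inducing point, and by Lemma 4.2 each term needs only local solves.

**Theorem 5.1.** For any points and any kernel (1), $\mathcal L$ can be computed deterministically to error $\epsilon$ in time $T_2$.

*Proof.* See Appendix C.1.

The next theorem shows what improving $T_2$ to $T_1$ would entail, even for matrices close to the identity.

**Theorem 5.2.** There is an absolute constant $C_1$, and for each $k\ge3$ a constant $a=O(k^2)$, with the following property. Consider the kernel $e^{-|x-x'|^2}$ with $y=0$, $\sigma^2\in[\frac12,1]$ and $d\le C_1\log n/\log\log n$. If $\mathcal L$ can be computed to error $n^{-a}$ in time $O(n^\gamma)$, then directed $k$-cycles can be detected in time $m^{\gamma+o(1)}$. The instances used satisfy $\|K-I\|_2=o(1)$.

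*Proof.* See Appendix C.2.

This obstruction concerns numerical accuracy. The score can still be computed to within its own statistical fluctuation for all $d=o(\log n)$. Let $\mathcal I$ be the Fisher information for the parameters $(\log a_q,\log s_q,\log\sigma^2)$.

**Proposition 5.3.** For each integer $R\ge1$, one can compute in time $RT_1$ a random vector within $\epsilon$, in $L^2$, of an unbiased estimator of $\nabla\mathcal L$ with covariance $\mathcal I/R$.

*Proof.* See Appendix C.3.

### 5.2 Posterior Inference

The mean needs a single solve, and so does a joint sample at all test points.

**Theorem 5.4.** For any points and any kernel (1), $\mu$ can be computed deterministically to Euclidean error $\epsilon$ in time $T_1$. In the same time one can sample from a distribution within $\epsilon$ of $\mathcal N(\mu,\Sigma)$ in total variation.

*Proof.* See Appendix C.4.

The matching reduction applies to each kernel separately, and to arbitrarily small multiples of $\log n$.

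**Theorem 5.5.** Fix $c>0$ and a nonconstant $f(t)=\int e^{-st}\,\pi(ds)$, where $\pi$ is a probability measure on $[0,\infty)$. Suppose that, for every $a$, the mean can be computed to error $n^{-a}$ in time $O(n^\gamma)$ when $d\le c\log n$ and $1\le\sigma^2\le n^a$. Then for all $C,\delta>0$, orthogonal pairs in dimension $C\log n$ can be counted in time $O(n^{\gamma+\delta})$.

*Proof.* See Appendix C.5.

The variances behave like the likelihood.

**Theorem 5.6.** Theorems 5.1 and 5.2 both hold with $\mathcal L$ replaced by the list of all posterior variances.

*Proof.* See Appendix C.6.

Together these results give three regimes.

**Corollary 5.7.** For the RBF kernel:

1. If $d=o(\log n/\log\log n)$, the mean, a sample, the likelihood and the variances take almost linear time.
2. If $C_1\log n/\log\log n\le d=o(\log n)$, the mean and a sample take almost linear time. Under Assumption 3.4, the likelihood and the variances do not.
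3. If $d\ge c\log n$ for some $c>0$, then under Assumption 3.3 the mean does not.

Everything except the negative statement in part 2 also holds for Matérn and rational quadratic kernels.

*Proof.* The positive statements follow from Lemma 3.1 and Theorems 5.1, 5.4 and 5.6. For the negative ones, pad the points with zero coordinates and apply Theorems 5.2, 5.5 and 5.6 with $\gamma$ close to $1$. ∎

## 6 Discussion

Almost linear GP inference extends far beyond dimension three. It reaches every $d=o(\log n)$ for prediction and sampling, and every $d=o(\log n/\log\log n)$ for accurate likelihoods and variances.

The optimality of these ranges is conditional, although the algorithms and reductions are not. The second threshold is located up to a constant factor, for the RBF kernel at inverse polynomial error. We leave open whether it persists for Matérn kernels or at constant additive error. Our constants are large, and a practical version of the preconditioner would need further work.

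## 7 Broader Impact

These results bound numerical error relative to the exact GP posterior. They do not establish that a prior suits a given application, so decisions based on GP uncertainty still require model checking.

## References

- Aggarwal and Alman (2022). Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. CCC.
- Alman, Chu, Schild and Song (2020). Algorithms and hardness for linear algebra on geometric graphs. FOCS.
- Alman and Guan (2024). Finer-grained hardness of kernel density estimation. CCC.
- Ambikasaran, Foreman-Mackey, Greengard, Hogg and O'Neil (2016). Fast direct methods for Gaussian processes. IEEE TPAMI.
- Angleitner, Faustmann and Melenk (2021). H-inverses for RBF interpolation. arXiv:2109.05763.
- Backurs, Indyk and Schmidt (2017). On the fine-grained complexity of empirical risk minimization. NeurIPS.
- Burt, Rasmussen and van der Wilk (2019). Rates of convergence for sparse variational Gaussian process regression. ICML.
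- Chan, Itakura, Ma and Yu (2026). The 3-uniform hyperclique hypothesis is false. arXiv:2611.06813.
- Chen (2020). On the hardness of approximate and exact (bichromatic) maximum inner product. Theory of Computing.
- Combes and Thomas (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Comm. Math. Phys.
- Fischer (2026). The hyperclique hypothesis is false. arXiv:2611.03880.
- Greengard and Strain (1991). The fast Gauss transform. SIAM J. Sci. Stat. Comput.
- Higdon (2002). Space and space-time modeling using process convolutions. In *Quantitative Methods for Current Environmental Issues*.
- Katzfuss and Gong (2020). A class of multi-resolution approximations for large spatial datasets. Statistica Sinica.
- Kaufman, Schervish and Nychka (2008). Covariance tapering for likelihood-based estimation in large spatial data sets. JASA.
- Korobov (1959). The approximate computation of multiple integrals. Dokl. Akad. Nauk SSSR.
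- Lincoln, Vassilevska Williams and Williams (2018). Tight hardness for shortest cycles and paths in sparse graphs. SODA.
- Moreno, Xiao and Mei (2025). The price of linear time: Error analysis of structured kernel interpolation. arXiv.
- Musco, Netrapalli, Sidford, Ubaru and Woodruff (2018). Spectrum approximation beyond fast matrix multiplication. ITCS.
- Schäfer, Sullivan and Owhadi (2021). Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. Multiscale Model. Simul.
- Stein, Chen and Anitescu (2013). Stochastic approximation of score functions for Gaussian processes. Ann. Appl. Stat.
- Trefethen and Weideman (2014). The exponentially convergent trapezoidal rule. SIAM Review.
- Williams (2018). On the difference between closest, furthest, and orthogonal pairs. SODA.
- A. Wilson and Nickisch (2015). Kernel interpolation for scalable structured Gaussian processes. ICML.
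- J. Wilson, Borovitskiy, Terenin, Mostowsky and Deisenroth (2020). Efficiently sampling functions from Gaussian process posteriors. ICML.

## A Auxiliary Technical Results

We use three standard facts about positive definite matrices $M,M'$.

- **(M1)** $(M_S)^{-1}\preceq(M^{-1})_S$.
- **(M2)** $M^{-1}[y]=\max_v(2v^\top y-M[v])$. Hence $(M+M')^{-1}[v+v']\le M^{-1}[v]+M'^{-1}[v']$.
- **(M3)** If $H=\sum_hhh^\top$, then $(M\circ H)[v]=\sum_hM[h\circ v]$. Hence $M\mapsto M\circ H$ preserves $\preceq$.

Let $p_s$ be the density of $\xi\sim\mathcal N(0,2sI_d)$, so that $\mathbb Ee^{i\xi\cdot z}=e^{-s|z|^2}$. For a complex vector $v$, put $\hat v(\xi)=\sum_xv_xe^{-i\xi\cdot x}$. Then
$$v^*G_sv=\mathbb E|\hat v(\xi)|^2,\qquad|\hat v(\xi)|^2\le n|v|^2,\qquad\Pr(|\xi|^2>4sP)\le2^{d/2}e^{-P/2}\le\eta.\tag{2}$$
The last bound is Markov's inequality applied to $e^{|\xi|^2/(8s)}$.

**Lemma A.1** (Trefethen and Weideman, 2014, Theorem 5.1). Let $g$ be analytic in $|\operatorname{Im}v|<\alpha$ and tend uniformly to zero at infinity there. Suppose its $L^1$ norm on each horizontal line is at most $M$. Then
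$$\Big|h\sum_{j\in\mathbb Z}g(jh)-\int_{\mathbb R}g\Big|\le\frac{2M}{e^{2\pi\alpha/h}-1}.$$

**Proof of Lemma 3.1.** Up to the length scale, the two kernels are
$$f(t)=\frac1{\Gamma(\nu)}\int_{\mathbb R}\exp(\nu v-e^v-te^{\mp v})\,dv.$$
For $|\operatorname{Im}v|<\pi/3$, $x=\operatorname{Re}v$ and every $t\ge0$, the exponential has modulus at most $\exp(\nu x-e^x/2)$. So Lemma A.1 applies with $M=2^\nu$. Take $1/h$ and the truncation range of order $\log(2/\delta)$. The weights are positive, and the case $t=0$ shows that they sum to $1+O(\delta)$. Normalize them and rescale $\delta$. ∎

**Lemma A.2.** Let $\phi(u)=\sum_{r\ge0}\phi_ru^r$ with $|\phi_r|\le M\beta^r$ and $\beta\le\frac12$. Suppose we know $\phi$ to error $\epsilon$ at $N+1$ equally spaced points from $\frac12$ to $\frac23$. The polynomial interpolating these data has coefficients $\hat\phi_r$ with
$$\sum_{r\ge0}|\hat\phi_r-\phi_r|\le55^N(\epsilon+4M\beta^{N+1}).$$

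*Proof.* The absolute coefficients of the $j$th Lagrange polynomial sum to at most $(5/3)^N(6N)^N/(j!(N-j)!)$. The sum over $j$ is $(20N)^N/N!\le55^N$. The data differ from the degree-$N$ truncation of $\phi$ by at most $\epsilon+2M\beta^{N+1}$. The omitted coefficients contribute at most $2M\beta^{N+1}$. ∎

## B Proofs Related to Important Quantities

### B.1 Proof of Lemma 4.1

By scaling, assume $s=1$. A ball of radius $r\ge\sqrt d$ contains at most $(7r/\sqrt d)^d$ points of any translate of $\mathbb Z^d$. Indeed, their unit cubes lie in a ball of radius $3r/2$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. These points can be listed coordinate by coordinate, discarding a prefix when its nearest completion is outside the ball.

Put $\rho_0=(7\sqrt{P/d})^d$ and choose a prime $p$ with $d\rho_0<p\le4d\rho_0$. Each nonzero $k\in\mathbb Z^d$ with $|k|^2\le P$ defines a nonzero polynomial $\sum_ik_it^{i-1}$ modulo $p$, since $p>\sqrt P$. These polynomials have fewer than $d\rho_0$ roots in total. Exhaustive search finds, in time $\rho^{O(1)}$, a residue $t$ that is a root of none. Set
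$$z=(1,t,\dots,t^{d-1})\bmod p,\qquad\Gamma=\bigcup_{j=0}^{p-1}(\mathbb Z^d+jz/p).$$
This lattice satisfies (b). Its dual $\{k\in\mathbb Z^d:k\cdot z\equiv0\bmod p\}$ has no nonzero vector with $|k|^2\le P$. For $0<\alpha\le4$ we have $\pi^2/\alpha\ge2$, so Poisson summation gives
$$\sum_{u\in\Gamma}e^{-\alpha|u-x|^2}=p(\pi/\alpha)^{d/2}(1+\theta),\qquad|\theta|\le e^{-P}\sum_{k\in\mathbb Z^d}e^{-|k|^2}\le2^de^{-P}.\tag{3}$$

Define $\varphi_u(x)=p^{-1/2}(4/\pi)^{d/4}e^{-2|x-u|^2}$. We have
$$2|x-u|^2+2|x'-u|^2=|x-x'|^2+4\left|u-\tfrac{x+x'}2\right|^2.$$
So (3) shows that $\langle\varphi(x),\varphi(x')\rangle$ is within $2^de^{-P}$ of $e^{-|x-x'|^2}$. By (3) with $\alpha=2$,
$$\sum_{|u-x|^2>P}\varphi_u(x)^2\le2^{1+d/2}e^{-2P}.$$
Delete these coordinates and normalize to obtain row $x$ of $W_1$. This moves $\varphi(x)$ by $O(2^de^{-P})$, which proves (a) and (c). ∎

### B.2 Proof of Lemma 4.2

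Take $b\in\mathbb R^d$ with $|b|=\sqrt{s/P}$, and put $E=\operatorname{diag}(e^{b\cdot x})$. Completing the square gives, for real $v$ and $\xi\sim p_{s_q}$,
$$v^\top EG_{s_q}E^{-1}v=e^{|b|^2/(4s_q)}\,\mathbb E\Big[|\hat v(\xi)|^2\cos\frac{\xi\cdot b}{2s_q}\Big].$$
When $|\xi|^2\le4s_qP$, the angle is at most $1$ in absolute value and the cosine is positive. By (2), the expression is at least $-2n\eta|v|^2$.

Hence $v^\top EAE^{-1}v\ge\sigma^2|v|^2/2$, and so $\|EA^{-1}E^{-1}\|_2\le2\sigma^{-2}$. Choose $b$ in the direction of $x-x'$ and take the $(x,x')$ entry. ∎

### B.3 Proof of Lemma 4.3

Let $U_\omega=\operatorname{diag}(e^{i\omega\cdot x})$, and suppose $|\omega|^2\le4\tau P$. For any rate $s_q\ge s$ and any $|\xi|^2\le4s_qP$,
$$\frac{p_{s_q}(\xi)}{p_{s_q}(\xi+\omega)}\le\exp\frac{2|\xi||\omega|+|\omega|^2}{4s_q}\le e^{2d+d^2/P}\le e^{3d}.$$
Splitting the integral at this radius and using (2),
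$$v^*U_\omega G_{s_q}U_\omega^*v=\int|\hat v(\xi+\omega)|^2p_{s_q}(\xi)\,d\xi\le e^{3d}v^*G_{s_q}v+n\eta|v|^2.$$
Since $n\eta\le\sigma^2/Q$, summing over the mixture gives $U_\omega CU_\omega^*\preceq e^{3d}C$. The same inequality for $-\omega$ gives $C\preceq e^{3d}U_\omega CU_\omega^*$. Inverting it yields $U_\omega C^{-1}U_\omega^*\preceq e^{3d}C^{-1}$.

Let $M$ be $C$ or $C^{-1}$, and draw $\omega\sim p_\tau$. By (2),
$$M\circ G_\tau=\mathbb E\,U_\omega MU_\omega^*\preceq e^{3d}M+\eta\|M\|_2I.$$
Replacing $G_\tau$ by $H$ adds at most $nQ\eta\|M\|_2I$. The condition number of $M$ is moderate, so the two error terms together are $\preceq M$. ∎

### B.4 Proof of Theorem 4.4

**Step 1: the recursion.** Let $b_1>\dots>b_J$ be the integer powers of two for which $[b_j,2b_j)$ contains a rate, so $J\le Q$. Let $K_j$ and $F_j$ be the parts of $K$ and $F$ with rates in that interval, on the training points. Put
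$$\lambda=\sigma^2/Q,\qquad C_j=K_j+\lambda I,\qquad t_j=\tfrac12(d/P)^2b_j,\qquad H_j=W_{t_j}W_{t_j}^\top.$$
Lemma 4.1 gives
$$F_jF_j^\top\preceq C_j\preceq F_jF_j^\top+2\lambda I.\tag{4}$$
Each $H_j$ is positive semidefinite with unit diagonal. The product $H_{i:j}=H_i\circ\dots\circ H_j$ is therefore entrywise within $Q\eta$ of $G_{t_i+\dots+t_j}$. Since $t_i+\dots+t_j\le(d/P)^2b_i$, Lemma 4.3 gives
$$C_i^{\pm1}\circ H_{i:j}\preceq\kappa\,C_i^{\pm1}.\tag{5}$$

At level $j$, let $S_u$ be the support of a nonzero column $u$ of $W_{t_j}$. Define $\Psi_uv=(W_{t_j}(x,u)v_x)_{x\in S_u}$. For every matrix $M$,
$$\sum_u\Psi_u^\top M_{S_u}\Psi_u=M\circ H_j.$$
For $B\succ0$ define
$$\mathcal T_j(B)=\sum_u\Psi_u^\top\Big((B_{S_u})^{-1}+(F_jF_j^\top)_{S_u}\Big)^{-1}\Psi_u.$$
This map preserves $\preceq$, satisfies $0\prec\mathcal T_j(B)\preceq B\circ H_j$, and satisfies $\mathcal T_j(cB)\preceq c\,\mathcal T_j(B)$ for $c\ge1$. Set $B_0=\sigma^{-2}I$ and $B_j=\mathcal T_j(B_{j-1})$. Then $B_j\preceq\sigma^{-2}I$ for all $j$. Finally put $A'=\sigma^2I+\sum_jC_j$, so that $A\preceq A'\preceq2A$.

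**Step 2: the lower bound.** By (M1) and (4), the matrix in large parentheses is $\preceq(B^{-1}+C_j)_{S_u}$. Apply (M2) to each summand, with trial vector $\Psi_uv$. For all $y,v$ this gives
$$B_j[y]\ge2v^\top y-\big((B_{j-1}^{-1}+C_j)\circ H_j\big)[v].$$
Maximizing over $v$ shows that $B_j^{-1}\preceq(B_{j-1}^{-1}+C_j)\circ H_j$. By (M3) and induction,
$$B_j^{-1}\preceq\sigma^2I+\sum_{i\le j}C_i\circ H_{i:j}\preceq\kappa A'\preceq2\kappa A,\tag{6}$$
where the middle inequality is (5).

**Step 3: the upper bound.** Write $B=B_{j-1}$ and $S=S_u$. Since $(B_S)^{-1}\succeq\sigma^2I$, (4) gives
$$(B_S)^{-1}+(C_j)_S\preceq(1+2/Q)\big((B_S)^{-1}+(F_jF_j^\top)_S\big).$$
Invert this, apply the second part of (M2) and then (M1), and sum over $u$. For all $v,v'$ we obtain
$$B_j[v+v']\le(1+2/Q)\Big((B_{j-1}\circ H_j)[v]+(C_j^{-1}\circ H_j)[v']\Big).$$
By (M3), this remains true when all three matrices are multiplied entrywise by the same positive semidefinite matrix. We may therefore unroll it from $j=J$ down to $j=1$. For any decomposition $y=v_0+\dots+v_J$,
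$$B_J[y]\le e^2\Big(\sigma^{-2}|v_0|^2+\sum_j(C_j^{-1}\circ H_{j:J})[v_j]\Big)\le e^2\kappa\Big(\sigma^{-2}|v_0|^2+\sum_jC_j^{-1}[v_j]\Big).$$
Choose $v_0=\sigma^2A'^{-1}y$ and $v_j=C_jA'^{-1}y$. The last parenthesis then equals $A'^{-1}[y]$, so
$$B_J\preceq e^2\kappa A^{-1}.\tag{7}$$

**Step 4: one level has a sparse form.** Let $\Phi_u$ consist of rows $S_u$ of $F_j$, with zero columns deleted. A surviving column of rate $s_q$ has its inducing point within distance
$$\sqrt{P/t_j}+\sqrt{P/s_q}\le(3P/d)\sqrt{P/s_q}$$
of $u$. By Lemma 4.1(b), $\Phi_u$ has at most $Q\rho^{O(1)}$ columns.

Take a Cholesky factorization $R_u^\top R_u=I+\Phi_u^\top B_{S_u}\Phi_u$. The Woodbury identity gives
$$\mathcal T_j(B)=B\circ H_j-YY^\top,\qquad Y=\big[\Psi_u^\top B_{S_u}\Phi_uR_u^{-1}\big]_u.\tag{8}$$
Each point lies in $\rho^{O(1)}$ sets $S_u$. So $Y$ has $Q\rho^{O(1)}$ nonzero entries per row, whatever $B$ is.

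**Step 5: all levels have a sparse form.** Iterating (8) literally would multiply the sparsities of the tapers. We avoid this by using the fact that a product of Gaussians is a single Gaussian.

For $i<j$, put $\widehat H_{ij}=W_\tau W_\tau^\top$ with $\tau=t_{i+1}+\dots+t_j$. Let $\widehat H_{jj}$ be the all-ones matrix. Starting from $\widehat B_0=B_0$, compute $Y_j$ from (8) with $B=\widehat B_{j-1}$, and define
$$\widehat B_j=\sigma^{-2}I-\sum_{i\le j}(Y_iY_i^\top)\circ\widehat H_{ij}.$$
The matrix $(YY^\top)\circ(WW^\top)$ is the Gram matrix of the tensor products of corresponding rows. Hence $\widehat B_j=\sigma^{-2}I-Z_jZ_j^\top$, where $Z_j$ has $Q^2\rho^{O(1)}$ nonzero entries per row. A product with $(\widehat B_j)_S$ thus costs $|S|(Q\rho)^{O(1)}$. Since $\sum_u|S_u|\le n\rho^{O(1)}$ at each level, the construction takes time $T_1$.

We claim that
$$(1+1/Q)^{-j}B_j\preceq\widehat B_j\preceq(1+1/Q)^jB_j.\tag{9}$$
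Assume this for indices below $j$. For $i\le j$ we have $\widehat B_{i-1}\succ0$, so (8) gives $Y_iY_i^\top\preceq\widehat B_{i-1}\circ H_i\preceq e\sigma^{-2}I$. Now
$$E_j:=\widehat B_j-\mathcal T_j(\widehat B_{j-1})=\sum_{i<j}(Y_iY_i^\top)\circ(\widehat H_{i,j-1}\circ H_j-\widehat H_{ij}).$$
The last factor has entries of size at most $3\eta$, so $\|E_j\|_2\le3enQ\sigma^{-2}\eta$. By (6), $\|B_j^{-1}\|_2$ is moderate, and hence $\pm E_j\preceq B_j/(2eQ)$.

Put $c=(1+1/Q)^{j-1}\le e$. Step 1 gives $c^{-1}B_j\preceq\mathcal T_j(\widehat B_{j-1})\preceq cB_j$. Adding $E_j$ proves (9), since $1-1/(2Q)\ge(1+1/Q)^{-1}$. Together, (6), (7) and (9) prove the first assertion with $Z=Z_J$.

**Step 6: iteration.** Put $\widetilde A=\sigma^2I+F_XF_X^\top$, whose inverse is negligibly far from $A^{-1}$. The eigenvalues of $\widehat B_J\widetilde A$ lie in $[1/L,L]$, where $L=2e^3\kappa$. With $N=\lceil L^2P\rceil\le\rho^{O(1)}$, set
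$$\widehat S=\sum_{i<N}(I-\widehat B_J\widetilde A/L)^i\,\widehat B_J/L.$$
This map can be applied in time $T_1$, and
$$\widetilde A^{-1}-\widehat S=\widetilde A^{-1/2}\big(I-\widetilde A^{1/2}\widehat B_J\widetilde A^{1/2}/L\big)^N\widetilde A^{-1/2}$$
has norm at most $\sigma^{-2}e^{-P}$. ∎

*Finite precision.* The matrices factored in Step 4 have moderate condition number. Rounding $Y_j$ only adds a negligible term to $E_j$, and Step 6 is a contraction in the $\widetilde A$-norm. So $O(P)$ bits beyond the input precision suffice.

### B.5 Proof of Lemma 4.5

Put
$$r=\lceil2\ell/\log\ell\rceil,\quad B=2^r,\quad h=\lceil\log\ell\rceil,\quad L=\ell^{0.9},\quad M=\lceil\ell^{0.85}\rceil.$$

**Reducing degrees.** Since $B^h\ge m$, we can replace each vertex $v$ by a rooted tree $T_v$ with at most $B$ children per node. It has one leaf for each incident edge, and all leaves are at depth $h$. For each edge $uv$, identify the corresponding leaves of $T_u$ and $T_v$.

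Call the edges of the new graph *links*. There are at most $2hm$ links and at most $m^2$ nodes, and depth parity is a bipartition. Each link meets at most $2B$ others. Colour the links greedily with $2B+1$ colours so that links sharing a node have different colours.

**Encoding colours.** Assign to the colours vectors in $\{0,1\}^{20r}$ at pairwise Hamming distance at least $2r$. Greedy selection succeeds, because a Hamming ball of radius $2r$ has at most $2^{10r}$ elements. It takes time $2^{O(r)}=m^{o(1)}$. Write $\chi(e)$ for the vector of link $e$.

**Encoding nodes.** Take a prime $p\in[\ell,2\ell]$. Since $p^r\ge m^2$, we can give the nodes distinct polynomials of degree less than $r$ over $\mathbb F_p$. Evaluate these at $2r\le p$ fixed arguments, and write each value with three digits in base $b=\lceil p^{1/3}\rceil$.

The resulting vectors in $\mathbb Z^{6r}$ have norms at most $b\sqrt{6r}$ and pairwise distances at least $\sqrt r$. Rescale them to vectors $c(\cdot)$ of norm at most $L$, with pairwise distances at least $\Delta=L/(\sqrt6\,b)$. For large $m$ we have $\Delta^2/16\ge\ell^{1.1}$.

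**The points.** For a link $e$ from an even node $\alpha$ to an odd node $\alpha'$, set
$$x_e(t)=\big((1-t)c(\alpha),\;t\,c(\alpha'),\;tL,\;\chi(e)\big),\qquad t\in\{0,1/M,\dots,1\}.$$
Let $X_v$ consist of the points on the links of $T_v$. The dimension is $32r+1$, and the number of points is at most $2hm(M+1)=O(m\ell)$. Terminals are the endpoints of links at leaves. There are three kinds of pairs.

1. *Links with no common node.* Ignore the last block of coordinates. At equal parameters, points on the two links are at distance at least $\Delta\sqrt{(1-t)^2+t^2}\ge\Delta/\sqrt2$. Suppose points with parameters $t,t'$ are at distance $D$. Then $L|t-t'|\le D$, so moving the second to parameter $t$ displaces it by at most $\sqrt3D$. Hence $(1+\sqrt3)D\ge\Delta/\sqrt2$, and $D\ge\Delta/4$.
2. *Distinct links with a common node.* The last block makes every squared distance at least $2r$. The two endpoints at the common node differ only in that block, so their squared distance is at most $20r$.
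3. *A single link.* Its points are collinear and equally spaced, with spacing between $L/M$ and $\sqrt3L/M$.

The sum in (a) is therefore at most
$$O(m\ell)e^{-\ell^{1.1}}+2B(M+1)e^{-2r}+2\sum_{j\ge1}e^{-j^2L^2/M^2}=o(1).$$
Trees of distinct nonadjacent vertices share no node, so case 1 gives (b). Case 2 gives (c). For (d), follow the path in $T_v$, visiting every point of its at most $2h$ links. The squared steps sum to at most $2h(3L^2/M+20r)=O(\ell)$. ∎

## C Proofs Related to Gaussian Process Applications

In the reductions, inputs are rounded to $O(\log n)$ bits. This is harmless, because the noise is at least $\frac12$ and all outputs are stable under sufficiently small inverse polynomial perturbations. Randomized algorithms are amplified by taking medians.

### C.1 Proof of Theorem 5.1

Theorem 4.4 handles $y^\top A^{-1}y$. For the determinant, define for $t\in[0,1]$
$$K^{q,t}=\sum_{i<q}a_iG_{s_i}+ta_qG_{s_q},\qquad A_{q,t}=K^{q,t}_X+\sigma^2I.$$
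Fix $q$, and let $w_u$ range over the nonzero columns of $\sqrt{a_q}W_{s_q}$. Their number is moderate.

**Local solves.** Put $\alpha_u=A_{q,t}^{-1}(w_u)_X$ and $R_q=2P^{3/2}/\sqrt{s_q}$. Let $S$ be the set of training points within $R_q$ of $u$. All other training points are at distance at least $R_q/2$ from the support of $w_u$. By Lemma 4.2, $\alpha_u$ is negligible outside $S$.

Restricting the equation for $\alpha_u$ to the rows in $S$ now shows that it is negligibly far from $((A_{q,t})_S)^{-1}(w_u)_S$, extended by zero. Compute this vector by Theorem 4.4, keeping the same $P$, in time $|S|(Q\rho)^{O(1)}$. By Lemma 4.1(b), each point belongs to $P^{O(d)}$ of the sets $S$, and these can be listed. So for given $q,t$, all the $\alpha_u$ are obtained in sparse form, to negligible error, in time $T_2$.

**Integration.** We have
$$\log\det A_{q,1}-\log\det A_{q,0}=\int_0^1g(t)\,dt,\qquad g(t)=\operatorname{tr}\big(A_{q,t}^{-1}a_q(G_{s_q})_X\big).$$
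Up to negligible error, $g(t)=\sum_u(w_u)_X^\top\alpha_u$, which we can evaluate. Also $g(t)=\sum_i\lambda_i/(1+t\lambda_i)$, where the $\lambda_i\ge0$ are the eigenvalues of $A_{q,0}^{-1}a_q(G_{s_q})_X$. Their sum is at most $n/\sigma^2$.

Substitute $t=e^v/(1+e^v)$. The integrand becomes
$$t(1-t)g(t)=\sum_i\frac{\lambda_ie^v}{(1+e^v)(1+(1+\lambda_i)e^v)}.$$
For $|\operatorname{Im}v|<\pi/3$ its modulus is at most $n\sigma^{-2}e^{-|\operatorname{Re}v|}$, because $|1+z|\ge\max(1,|z|)$ when $\operatorname{Re}z\ge0$. By Lemma A.1, the trapezoidal rule with step $1/P$ on $[-P,P]$ has negligible error. It uses $O(P^2)$ evaluations. Sum over $q$, starting from $A_{1,0}=\sigma^2I$. ∎

### C.2 Proof of Theorem 5.2

Colour coding reduces directed $k$-cycle detection, with polylogarithmic overhead, to graphs with layers $V_1,\dots,V_k$ and arcs only from $V_i$ to $V_{i+1\bmod k}$ (Lincoln et al., 2018, Lemma 2.2). Forget the directions. We must decide whether some cycle has exactly one vertex in each layer.

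Apply Lemma 4.5, and let $n=\Theta(m\ell)$ bound the number of points. Append $k$ coordinates, giving the points of layer $i$ the $i$th unit vector times $\sqrt{b\ell/2}$. The constant $b$ is chosen below. This multiplies kernel entries between different layers by $w=m^{-b}$. For large $m$, the dimension is at most $C_1\log n/\log\log n$.

The matrix $N=K-I$ is nonnegative and symmetric, with row sums at most $\beta=o(1)$. A closed walk $(x_0,\dots,x_r=x_0)$ has weight $\prod_iN(x_i,x_{i+1})$. Let $\Omega$ be the sum of weight divided by length over all closed walks that meet every layer.

**If a cycle exists.** Parts (c) and (d) of Lemma 4.5 give a closed walk through distinct points with weight at least $\delta=w^km^{-C_2k}$, for an absolute constant $C_2$. Its rotations cancel the division by its length. Hence $\Omega\ge\delta$.

**If no cycle exists.** Call a step *long* if it joins the sets of two distinct nonadjacent vertices. A closed walk meeting every layer changes layer at least $k$ times. Suppose it does so exactly $k$ times and has no long step. Then it visits each layer in one cyclic stretch, stays in a single $X_v$ during that stretch, and moves between adjacent vertices. This gives a cycle, which is impossible.

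Walks with at least $k+1$ layer changes contribute at most $nw^{k+1}\sum_{r\ge1}\beta^r\le nw^{k+1}$. For each length $r$ and each position, walks with a long step in that position have total weight at most $n\beta^{r-1}e^{-\ell^{1.1}}$. Taking $b=C_2k+3$, we get for large $m$
$$\Omega\le nw^{k+1}+2ne^{-\ell^{1.1}}\le\delta/4.$$
It thus suffices to compute $\Omega$ to error $\delta/4=m^{-O(k^2)}$.

**Computing $\Omega$.** For $U\subseteq\{1,\dots,k\}$, let $N_U$ be the submatrix on those layers, and put
$$\phi_U(u)=\log\det(I+uN_U)=-\sum_{r\ge1}\frac{(-u)^r}r\operatorname{tr}N_U^r.$$
Inclusion–exclusion gives $\Omega=-\sum_U(-1)^{k-|U|}\phi_U(-1)$. With $u=1/(1+\sigma^2)$ we have $K_U+\sigma^2I=u^{-1}(I+uN_U)$. So likelihood evaluations with $\sigma^2\in[\frac12,1]$ give $\phi_U$ on $[\frac12,\frac23]$.

The $r$th coefficient of $\phi_U$ is at most $n\beta^r$ in absolute value. Lemma A.2 with degree $\lceil\ell\rceil$ gives $\phi_U(-1)$ to error $O(m^5n^{-a})+m^{-\omega(1)}$. A suitable $a=O(k^2)$ suffices. We made $O(2^k\ell)$ calls on $m^{1+o(1)}$ points. ∎

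### C.3 Proof of Proposition 5.3

For a response vector $z$, the score has components
$$S_l(z)=\tfrac12(\partial_lA)[A^{-1}z]-\tfrac12\operatorname{tr}(A^{-1}\partial_lA).$$
For $z\sim\mathcal N(0,A)$ it has mean zero and covariance $\mathcal I$. With independent draws $z_1,\dots,z_R$, the estimator $S(y)-R^{-1}\sum_jS(z_j)$ is therefore unbiased with covariance $\mathcal I/R$. The traces cancel in it.

Replace each draw by $F_X\xi+\sigma\xi'$, with $\xi,\xi'$ standard Gaussian. Its covariance is within $n\eta$ of $A$, so it can be coupled to an exact draw with negligible error in $L^4$. Replace $A^{-1}$ by $\widehat S$.

For products with $\partial_lA$, use Lemma 4.1. The derivative of $G_s$ in $\log s$ is entrywise within $O(h)$ of $(G_{se^h}-G_s)/h$. Taking $h=\sqrt\eta$ makes the total entrywise error $O(\sqrt\eta)$. All factors have moderate size, so the resulting error is negligible in $L^2$. ∎

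### C.4 Proof of Theorem 5.4

The map $M=F_*F_X^\top\widehat S$ is negligibly far from $K_{*X}A^{-1}$ and can be applied in time $T_1$. Return $My$ for the mean. For a sample, draw independent standard Gaussian vectors $\xi,\xi',\xi''$ and return
$$F_*\xi+\sigma\xi'+M(y-F_X\xi-\sigma\xi'').$$
If $FF^\top$ and $M$ were exact, this would have law $\mathcal N(\mu,\Sigma)$. The output is therefore Gaussian, with mean and covariance negligibly far from $\mu$ and $\Sigma$. Since $\Sigma\succeq\sigma^2I$, the Gaussian Kullback–Leibler formula gives a negligible divergence. Pinsker's inequality completes the proof. ∎

### C.5 Proof of Theorem 5.5

**Step 1: means give kernel sums.** Take $y=\mathbf1$ and $\sigma^2=n^{a/2}$. Since $\|\sigma^2A^{-1}-I\|_2\le n/\sigma^2$, the number $\sigma^2\mathbf1^\top\mu$ is within $n^3/\sigma^2$ of the sum of the kernel over all training–test pairs. So such sums are available to any inverse polynomial error in time $O(n^\gamma)$.

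**Step 2: kernel sums give distance counts.** Take two lists of integer vectors in dimension at most $c\log n-1$, with squared distances at most an integer $D=\Theta(\log n)$. Let $h_t$ count the pairs, one from each list, at squared distance $t$. Use training points $(\sqrt{u/100}\,x,0)$ and test points $(\sqrt{u/100}\,x',\sqrt D)$. Step 1 evaluates
$$\phi(u)=\sum_{t=0}^Dh_t\,f(D+ut/100)=\sum_{r\ge0}u^rg_r\sum_th_t(t/D)^r,\qquad g_r=\frac{f^{(r)}(D)D^r}{100^r\,r!}.$$
The function $f$ is analytic and bounded by $1$ in the right half-plane. By Cauchy's estimate, the $r$th coefficient of $\phi$ has size at most $n^2100^{-r}$. Apply Lemma A.2 with degree a large multiple of $\log n$, and then take $a$ large. This recovers the coefficients to any prescribed inverse polynomial error. The same procedure on one pair at squared distance $D$ recovers the $g_r$.

Since $f$ is nonconstant, $\pi$ gives positive mass to some interval $[s',s'']\subset(0,\infty)$. For $r\le D$ we have $D^r/r!\ge1$, so
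$$|g_r|\ge\pi([s',s''])\,(s'/100)^re^{-s''D}\ge n^{-O(1)}.$$
Division thus gives the moments $\sum_th_t(t/D)^r$, for $r\le D$, to any inverse polynomial error. Each Lagrange polynomial on $\{0,1/D,\dots,1\}$ has absolute coefficient sum at most $(4e)^D=n^{O(1)}$. So we recover each $h_t$ to error less than $\frac12$, and round.

**Step 3: distance counts give orthogonal pairs.** Fix a large integer $l$ and put $R=l^3+1$. Pad the Boolean vectors with zeros and cut them into $J=C\log n/l^3+O(1)$ blocks, each an $l\times l^2$ array. Encode a block $(z_{ij})$ from the first list and a block $(z'_{ij})$ from the second by
$$\alpha_i=\sum_{j=0}^{l^2-1}z_{ij}R^j,\qquad\alpha'_i=\sum_{j=0}^{l^2-1}z'_{ij}R^{l^2-1-j},\qquad1\le i\le l.$$
No carries occur in the base-$R$ expansion of $\langle\alpha,\alpha'\rangle$, and its digit in position $l^2-1$ is $\langle z,z'\rangle$. The blocks are therefore orthogonal exactly when $\langle\alpha,\alpha'\rangle\in V$, where $V$ is the set of integers in $[0,R^{2l^2})$ with that digit zero.

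For each $v\in V^J$, form
$$x=\bigoplus_{b=1}^J(\alpha^{(b)},1)^{\otimes2},\qquad x'=\bigoplus_{b=1}^J(\alpha'^{(b)},-v_b)^{\otimes2}.$$
Then $\langle x,x'\rangle=\sum_b(\langle\alpha^{(b)},\alpha'^{(b)}\rangle-v_b)^2$. This vanishes for exactly one $v$ if the original pair is orthogonal, and for no $v$ otherwise.

The entries of $x,x'$ are bounded in terms of $l$, and their dimension is $J(l+1)^2\le(4C/l+o(1))\log n$. Split each list into its $O(\log n)$ classes of equal norm. For two given classes, $\langle x,x'\rangle=0$ corresponds to one squared distance, which Step 2 counts.

There are $|V|^J=n^{O(C\log l/l)}$ choices of $v$. Choose $l$ so that $4C/l<c$ and this number is $O(n^{\delta/2})$. The total time is $O(n^{\gamma+\delta})$. ∎

### C.6 Proof of Theorem 5.6

**The algorithm.** Use the notation of Appendix C.1 and fix a test point $x$. Let $\bar A_q$ be $K^{q,1}+\sigma^2I$ on $X\cup\{x\}$, and put $\bar A_0=\sigma^2I$. Let $v_q$ be the corresponding posterior variance, so that $v_0=\sigma^2$ and $v_Q=\Sigma_{xx}$.

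Let $e_q$ have entry $1$ at $x$ and entries $-A_{q,1}^{-1}K^{q,1}_{Xx}$ on $X$. Let $e_0$ be the unit vector at $x$. Then $\bar A_qe_q$ equals $v_q$ at $x$ and vanishes on $X$. Therefore
$$v_q-v_{q-1}=e_{q-1}^\top(\bar A_q-\bar A_{q-1})e_q.$$
Up to negligible error, this is $\sum_u(e_{q-1}^\top w_u)(e_q^\top w_u)$. The two factors are
$$w_u(x)-K^{q,t}_{xX}\alpha_u,\qquad t=0,1,$$
with $\alpha_u$ as computed in Appendix C.1.

If $|x-u|>2R_q$, both factors are negligible. Indeed, $w_u(x)=0$, the vector $\alpha_u$ is negligible outside $S$, and the kernel between $x$ and $S$ is at most $e^{-4P^3}$. For each $u$, evaluate the factors at all remaining test points together, using the sparse factor of $K^{q,t}$. Each test point takes part for $P^{O(d)}$ values of $u$. The total time is $T_2$.

**The reduction.** Use the points of Appendix C.2. Take as test points the terminals $x_{vv'}$ with $v\in V_1$ and $v'\in V_2$. For a set $U$ of layers, let $T$ be its test points and $X$ its other points. With $u=1/(1+\sigma^2)$,
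$$\psi_U(u):=u^{-1}\sum_{x\in T}(1+\sigma^2-\Sigma_{xx})=\sum_{x\in T}N_{xX}(I+uN_X)^{-1}N_{Xx}.$$
The $r$th coefficient has size at most $n\beta^r$, so Lemma A.2 recovers $\psi_U(-1)$ as before. This value is the total weight of the closed walks that start in $T$ and otherwise stay in $X$. Inclusion–exclusion gives the total weight $\Omega'$ of those that meet every layer.

Each such walk has as many distinct rotations as its length, and only one of them starts at a test point. Hence $\Omega'\le\Omega$, which is at most $\delta/4$ if there is no cycle. If there is a cycle, the walk constructed in Appendix C.2 contains exactly one test point, so $\Omega'\ge\delta$. ∎
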